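# Exact Offline Log-Linear Interpolation of Smoothed Language Models Requires Determinism at Almost All Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which language models can be log-linearly interpolated offline at almost all weights, giving a converse to the result of Heafield et al. (2016) for backoff models. The components are arbitrary, provided that they give every word positive probability. The combined model may be any weighted automaton, but it must be exact. If all components are deterministic finite-state models, it exists for all weights. We prove that otherwise it exists only for weights on a locally finite union of hyperplanes.

For finite-state components, the hyperplanes are explicit. An $n$-state hidden Markov model with no deterministic equivalent can be merged with backoff models only if its weight is a fraction with denominator below $n$. Every positive fraction does occur for some hidden Markov model. If finite-state components are normalized per sentence instead of per word, the corresponding requirement is unambiguity. For almost all weights, word-level interpolation of finite-state components gains nothing from allowing the combined model to be a context-free grammar.

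## 1 Introduction

Log-linear interpolation (Klakow, 1998) combines language models $p_1,\dots,p_k$ using real weights $\lambda_1,\dots,\lambda_k$. After history $h$, word $w$ has probability

$$p_\lambda(w\mid h)=\frac{\prod_i p_i(w\mid h)^{\lambda_i}}{Z(h)},\qquad Z(h)=\sum_{w'}\prod_i p_i(w'\mid h)^{\lambda_i}.$$

The case $k=1$ is temperature scaling. Throughout, models are *smoothed*: every word has positive probability after every history.

Heafield et al. (2016) proved that when the components are backoff models, so is $p_\lambda$. It can therefore be built once, offline, and handed to any tool that accepts such models. Their proof uses the backoff structure, and they leave more general models to future work. A natural next candidate is the hidden Markov model (HMM), which covers topic mixtures and overlapping word classes.

We ask how far exact offline interpolation can go. Say that an interpolation *collapses* if some weighted automaton computes it, of any size and with weights of either sign. A model is *deterministic* if a finite-state machine reading the history determines its predictions. Backoff models are deterministic, and deterministic components collapse by a product construction.

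One counterexample would show that some HMM fails to collapse. We show that *every* model without a deterministic equivalent fails, outside a thin set of weights.

- **Finite-state components (§5).** Suppose $p_j$ has $n_j$ states, some $p_i$ is not deterministic, and $p_\lambda$ collapses to $r$ states. Then $\sum_j m_j\lambda_j=m_0$ for integers with $m_i\ne0$, $|m_j|<n_j$ and $|m_0|<r$. For one component with positive weight, these bounds are tight within a factor of two (§3.2).
- **Arbitrary components (§5.1).** Unless all components are deterministic, the weights that collapse lie on hyperplanes, only finitely many of which meet any bounded set. This includes neural components.
- **Sentence-level normalization (§5.2).** For positive finite-state sentence scores, a similar integer relation is necessary unless all components are unambiguous. For one component, the bounds are exact.
- **Fixed weights and grammars (§6).** At almost all weights, a nondeterministic finite-state component also prevents $p_\lambda$ from being a probabilistic context-free grammar.

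The main proof finds a phrase whose repetition drives a nondeterministic model through infinitely many predictions. It then treats the number of repetitions as a complex variable. Probabilities become entire functions, and nondeterminism forces them to have zeros. Interpolation multiplies the order of a zero by a weight, but orders must remain integers.

## 2 Related Work

Heafield et al. (2016) also showed by counterexample that linear interpolation does not preserve backoff structure on the union of $n$-grams. When exactness fails, a model can be approximated on a chosen topology (Suresh et al., 2021). Recent work compares word-level and sentence-level normalization of powers and ensembles (Shih et al., 2023; Chan et al., 2026; Tomihari and Sato, 2026). For probabilistic circuits, Vergari et al. (2021) show that real powers are tractable under determinism and hard in the worst case without it. Our necessary conditions apply to each individual model.

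The closest result is due to Bell and Smertnig (2021). Resolving a conjecture of Reutenauer, they prove that a weighted automaton has an unambiguous equivalent exactly when its nonzero values lie in a finitely generated group. They show that this also characterizes when the reciprocal of its nonzero values is finite-state. That settles the sentence-level question for one component with a negative rational weight. We treat arbitrary real weights, several components, and word-level normalization. We borrow their linear hull in §4.2. For rational parameters, it is decidable whether a deterministic or unambiguous equivalent exists (Bell and Smertnig, 2023).

Jecker et al. (2024) characterize both properties by pumping, for polynomially ambiguous automata. Lemma 3 gives criteria of this kind with no restriction on ambiguity. It rests on a projective form of the Burnside theorem for matrix semigroups (McNaughton and Zalcstein, 1975), which we prove by an induction on rank like that of Bumpus et al. (2020).

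Over a one-word vocabulary, finite-state functions are linear recurrences, whose multiplicative structure is a classical subject (Pólya, 1921; Zannier, 2000). The idea of extending an identity from the integers and comparing singularities appears in Bell et al. (2008).

## 3 Finite-State Models

We first fix terms and record the easy direction. We then show that a converse must allow exceptional weights.

### 3.1 Determinism and Ambiguity

The vocabulary $\Sigma$ is finite. For a model $p$, we write $P(x)$ for the probability that the text begins with the string $x$. End of sentence can be treated as an ordinary word, after which the history is forgotten.

A *weighted automaton* with $n$ states has a real row vector $\iota$, a real $n\times n$ matrix $M_w$ for each word, and a real column vector $\tau$. It computes

$$f(x)=\iota M_x\tau,\qquad M_{w_1\cdots w_t}=M_{w_1}\cdots M_{w_t}.$$

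Such a function is *finite-state*, and its *rank* is the least possible $n$. This equals the rank of the Hankel matrix $[f(hx)]_{h,x}$. In a minimal automaton, the vectors $M_x\tau$ span $\mathbb R^n$ (Berstel and Reutenauer, 2011). A model is finite-state if $P$ is. An HMM is an automaton with nonnegative entries in which $\iota$ is a distribution, $\sum_wM_w$ is stochastic, and $\tau$ is all ones.

The *residual* of a history $h$ is the function $x\mapsto P(hx)/P(h)$. A model is *deterministic* if it has finitely many residuals. It is then finite-state, with the residuals as states. In a minimal automaton, two histories have the same residual exactly when their vectors $\iota M_h$ are proportional.

A function is *unambiguous* if some automaton computes it with at most one path of nonzero weight for each string. Both determinism and unambiguity are thus independent of how the model is presented.

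**Lemma 1.**
*(a) Every log-linear interpolation of deterministic models is deterministic.*
*(b) If $f_1,\dots,f_k$ are positive and unambiguous, then so is $\prod_if_i^{\lambda_i}$.*
*(c) A finite-state model with finitely many next-word distributions is deterministic.*

**Proof.** (a) The residuals of the components determine the residual of $p_\lambda$.

(b) Replace each weight in the automaton for $f_i$ by its absolute value. Raise the nonzero weights to the power $\lambda_i$, and take the product automaton.

(c) In a minimal automaton, choose $x_1,\dots,x_n$ so that the vectors $M_{x_l}\tau$ form a basis. A residual is determined by its values at these strings. Each value is a product of boundedly many next-word probabilities, so there are finitely many possibilities. ∎

### 3.2 Exceptional Weights

Weight 0 erases a model and weight 1 leaves it unchanged. In fact, every positive fraction can be an exception.

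**Theorem 1.** *For all positive integers $a$ and $b$, there is a smoothed nondeterministic HMM with $2b+1$ states whose interpolation at the single weight $a/b$ is an HMM with $2a+1$ states.*

**Proof.** By construction. Take $\Sigma=\{0,\dots,m-1\}$ with $m>\max(a,b)$. Let $R$ rotate the plane by $\pi/m$, and let $S$ be the shear with $(t,1)S=(t+1,1)$. Put

$$y_t=(t+T,\,1),\qquad s_w(t)=\|y_tR^wS\|^2.$$

Each $s_w$ is a quadratic with positive leading coefficient. Choose $T>0$ large enough that all its coefficients are positive.

If $y_t$ has angle $\phi$, then $s_w(t)^j/\|y_t\|^{2j}$ is a fixed trigonometric polynomial of degree at most $j$ in $2\phi+2\pi w/m$. For $j<m$, summing over $w$ cancels every nonconstant term. Hence $\sum_ws_w(t)^j=\kappa_j\|y_t\|^{2j}$ for a constant $\kappa_j$. For $1\le j<m$, define

$$p^{(j)}(w\mid h)=\frac{s_w(t)^j}{\kappa_j\|y_t\|^{2j}},$$

where $t$ is the number of trailing zeros in $h$. Interpolating $p^{(b)}$ at weight $a/b$ gives $p^{(a)}$. Since $s_0(t)=\|y_{t+1}\|^2$, the probability of word 0 is a nonconstant rational function of $t$. So these models are not deterministic.

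The probabilities telescope:

$$P^{(j)}(0^t)=\frac{\|y_t\|^{2j}}{\kappa_j^{t}\|y_0\|^{2j}},\qquad P^{(j)}(0^tw)=\frac{s_w(t)^j}{\kappa_j^{t+1}\|y_0\|^{2j}}.$$

Each is a positive combination of the sequences $\binom tl\kappa_j^{-t}$ for $0\le l\le2j$.

Use states $0,\dots,2j$, starting at 0. Word 0 stays in place or advances one state, each with weight $1/\kappa_j$. State $l$ then has weight $\binom tl\kappa_j^{-t}$ after $0^t$. Any other word $w$ returns from state $l$ to state 0, weighted by the $l$th coefficient of $P^{(j)}(0^tw)$. The final weights $\tau$ are the coefficients of $P^{(j)}(0^t)$.

This nonnegative automaton computes $P^{(j)}$. The vectors $\iota M_{0^t}$ span the state space, so normalization gives $\sum_wM_w\tau=\tau$. Rescaling the states by the positive vector $\tau$ yields an HMM. ∎

## 4 Pumping

This section shows that nondeterminism and ambiguity can always be seen by repeating one phrase. It then extends the number of repetitions to the complex plane.

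### 4.1 Finitely Many Maps

We use Schur's (1911) theorem: a finitely generated group of complex matrices is finite if all its elements have finite order. It applies to $\mathrm{PGL}_d(\mathbb R)$, which acts faithfully and linearly on matrices by conjugation.

**Lemma 2.** *Let a finite directed multigraph carry a finite-dimensional real vector space at each vertex and a linear map on each edge. Suppose that the map $g$ of every closed path satisfies $g^a=cg^b$ for some integers $a>b\ge0$ and real $c$. Then paths have only finitely many maps, up to nonzero scalars.*

**Proof.** By induction on the largest rank $d$ of an edge map. The case $d=0$ is immediate. For $d>0$, call a nonempty path *full* if its map has rank $d$.

We first handle full paths. Form an auxiliary graph whose nodes are the edges of rank $d$, with an arrow $e\to e'$ when $ee'$ is a full path. The arrow carries the isomorphism $\operatorname{im}e\to\operatorname{im}e'$ obtained by restricting $e'$. The map of a full path is its first edge followed by the isomorphism of a walk in this graph.

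A closed walk at node $e$ acts on $\operatorname{im}e$ as an invertible restriction of the map of a closed path. Some positive power of it is therefore a scalar. So the closed walks at $e$ form a subgroup of $\mathrm{PGL}(\operatorname{im}e)$ whose elements have finite order.

This group is finitely generated. For each node $e'$ in the strongly connected component of $e$, fix a walk $a_{e'}$ from $e$ and a walk $b_{e'}$ back, both empty when $e'=e$. Every closed walk at $e$ is a product of elements $(a_{e'}\,s\,b_{e''})(a_{e''}b_{e''})^{-1}$, one for each of its arrows $s:e'\to e''$. By Schur's theorem, the group is finite.

Cut any walk at the last visit to its first node, take the next arrow, and repeat. This writes it as boundedly many closed walks separated by single arrows. Hence full paths have finitely many maps up to scalars.

Now cut an arbitrary path from the left into shortest nonempty pieces of rank below $d$. The remainder is empty or full. Each piece is a single edge, or a full path followed by an edge. So the pieces fall into finitely many classes according to their endpoints and their maps up to scalars.

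Make a new graph with one representative piece from each class as an edge. Its closed paths are closed paths of the original graph, and its edges have rank below $d$. The inductive hypothesis completes the proof. ∎

### 4.2 Finding a Phrase

**Lemma 3.**
*(a) If a finite-state model is not deterministic, there are strings $u,v$ such that the histories $uv^t$, $t\ge0$, have pairwise distinct residuals.*
*(b) If a positive finite-state function $f$ is not unambiguous, there are strings $u,v,x$ with the following property. For all $b_0,N\ge1$, there is $b\ge b_0$ such that the sequence $t\mapsto f(uv^{b+Nt}x)$ is not geometric.*

**Proof.** By contraposition. Take a minimal automaton with $n$ states, and let $Y=\{\iota M_h:h\in\Sigma^*\}$. Among finite families of subspaces covering $Y$, choose one with the fewest members of dimension $n$, then the fewest of dimension $n-1$, and so on. This is the linear hull. Every member $W$ has the following property.

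> (H) If finitely many subspaces cover $W\cap Y$, then one of them contains $W$.

Otherwise, we could replace $W$ by its intersections with those subspaces. Applying (H) to the preimages of the members under $M_w$ gives a member containing $WM_w$. Fix one and call it $W\cdot w$.

For a matrix $g$, let $N(g)$ be a common multiple of the orders of all roots of unity that are ratios of nonzero eigenvalues of $g$. No ratio of distinct nonzero eigenvalues of $g^{N(g)}$ is a root of unity.

*(a)* Suppose that a residual repeats along $uv^t$ for every $u,v$. Form the graph on hull members with edges $W\to W\cdot w$ carrying $M_w$. Consider a closed path at $W$ labeled $v$, and write $g=M_v$ and $N=N(g)$.

For $y\in W\cap Y$, two of the vectors $yg^t$ are proportional. Since $g$ is invertible on the row space of $g^n$, we get $yg^n(g^{N'}-c')=0$ for some $N'\ge1$ and $c'\ne0$. Thus $yg^n$ is a sum of complex eigenvectors of $g$ whose eigenvalues have roots of unity as ratios. It is therefore an eigenvector of $g^N$.

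So the kernels of $g^n(g^N-c)$ cover $W\cap Y$ as $c$ ranges over the real eigenvalues of $g^N$. By (H), $g^{n+N}=cg^n$ on all of $W$ for a single $c$.

Lemma 2 now applies. Following paths from a member containing $\iota$ shows that $Y$ has finitely many directions. The model is deterministic.

*(b)* Suppose that no such $u,v,x$ exist. Build the hull of the column vectors $Y'=\{M_x\tau\}$ in the same way, with members $W'$ satisfying $M_wW'\subseteq w\cdot W'$.

The vertices are now pairs $(W,W')$. Each carries $W$ modulo the vectors in $W$ that annihilate $W'$. For all $W,w,W'$, there is an edge

$$(W,\;w\cdot W')\longrightarrow(W\cdot w,\;W'),$$

on which $M_w$ induces a well-defined map.

Consider a closed path at $(W,W')$ labeled $v$, with $g$ and $N$ as before. For $y\in W\cap Y$ and $y'\in W'\cap Y'$,

$$yg^{n+Nt}y'=\sum_ca_c(t)\,c^t,$$

where the $a_c$ are polynomials and $c$ ranges over the nonzero eigenvalues of $g^N$. By assumption, this positive sequence is geometric along some arithmetic progression. Distinct values of $c$ have distinct powers, so the sum has one term and its coefficient is constant. Therefore $yg^n(g^N-c)y'=0$ for a real eigenvalue $c$.

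For fixed $y'$, property (H) gives one $c$ that works for all of $W$. The same property for $W'$ gives one $c$ that works for all of $W\times W'$. So $g^{n+N}=cg^n$ on the quotient, and Lemma 2 applies.

Fix members $W_0\ni\iota$ and $W_0'\ni\tau$. Each string labels exactly one path from a vertex $(W_0,\cdot)$ to a vertex $(\cdot,W_0')$. Indeed, the first coordinates are determined from the left and the second from the right. The value of $f$ is the image of $\iota$ along this path, paired with $\tau$.

By Lemma 2, the nonzero images of $\iota$ have finitely many directions at each vertex. Take one representative vector per direction as a state. An edge sends a representative to a multiple of another, and that multiple is the transition weight. Initial weights express $\iota$ in terms of representatives at the vertices $(W_0,\cdot)$. Final weights are the pairings with $\tau$ at the vertices $(\cdot,W_0')$. This automaton computes $f$ and is unambiguous. ∎

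### 4.3 Complex Repetition Counts

Fix strings $u,v$ and finitely many automata. The phases $\alpha/|\alpha|$ of the nonzero eigenvalues of their matrices $M_v$ generate a finitely generated abelian group. Let $N$ be any multiple of the order of its torsion subgroup, and let $b$ be at least the size of every automaton. We *prepare* the pair by replacing $(u,v)$ with $(uv^b,v^N)$.

After preparation, each of the automata satisfies

$$f(uv^tx)=\sum_\alpha a_\alpha(t)\,\alpha^t\qquad(t=0,1,2,\dots),\tag{1}$$

where $\alpha$ ranges over nonzero eigenvalues of the new $M_v$. If the automaton has $n$ states, the nonzero polynomials $a_\alpha$ satisfy $\sum_\alpha(\deg a_\alpha+1)\le n$.

The phases now generate a free abelian group. Fix a basis $e^{i\theta_1},\dots,e^{i\theta_d}$. By Kronecker's theorem, every tail of the sequence $t\theta$ is dense in the torus $(\mathbb R/2\pi\mathbb Z)^d$. Write $\alpha/|\alpha|=e^{i\langle k_\alpha,\theta\rangle}$ with $k_\alpha\in\mathbb Z^d$, and define

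$$\alpha^z=\exp\big(z\log|\alpha|+iz\langle k_\alpha,\theta\rangle\big).$$

This turns (1) into an entire function $A(z)$, which we call the *extension* of the sequence. We write $\operatorname{ord}_zA$ for its order of vanishing at $z$. Extensions of nonzero sequences have three properties.

- **(E1)** They respect linear relations and the shift $t\mapsto t+1$, and they are real on the real line. This holds because the representation (1) is unique and $k_{\bar\alpha}=-k_\alpha$.
- **(E2)** They satisfy $\operatorname{ord}_zA<n$, because $A$ is a nonzero solution of a constant-coefficient linear differential equation of order at most $n$.
- **(E3)** If $A$ has no zeros, then $A(z)=A(0)e^{\gamma z}$ for some $\gamma$, by Hadamard's factorization theorem.

Interpolation gives an identity among logarithms, but only at integers. The next lemma carries it to complex zeros.

**Lemma 4.** *Let $A_1,\dots,A_s$ be extensions of positive sequences for the same prepared pair. Suppose real numbers $\mu_l$ satisfy $\sum_l\mu_l\log A_l(t)=0$ for all integers $t\ge0$. Then $\sum_l\mu_l\operatorname{ord}_zA_l=0$ for every $z\in\mathbb C$.*

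**Proof.** We separate growth from oscillation. Replace each $e^{it\langle k,\theta\rangle}$ by $e^{i\langle k,\phi\rangle}$ to obtain $\tilde A_l(t,\phi)$, so that $A_l(t)=\tilde A_l(t,t\theta)$.

Call a function $t^je^{\beta t}$ with $j\in\mathbb Z$ and $\beta\in\mathbb R$ a *scale*. Scales are totally ordered by growth as $t\to\infty$. Each $\tilde A_l$ is a finite sum of scales whose coefficients are real trigonometric polynomials in $\phi$. Let $a_l(\phi)\sigma_l(t)$ be its largest nonzero term. Choose a closed ball $U$ in the torus on which no $a_l$ vanishes.

Let $\varepsilon_1,\dots,\varepsilon_D$ list the ratios to $\sigma_l$ of the other scales in $\tilde A_l$, over all $l$. These are scales that tend to zero. Factoring out the largest terms and expanding the logarithms gives

$$\Phi(t,\phi):=\sum_l\mu_l\log|\tilde A_l(t,\phi)|=c't+c''\log t+\sum_{\kappa\in\mathbb N^D}c_\kappa(\phi)\,\varepsilon(t)^\kappa.$$

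The $c_\kappa$ are continuous, and $|c_\kappa|\le C^{1+|\kappa|}$ on $U$ for some constant $C$. So the series converges absolutely and uniformly for $\phi\in U$ and $t$ beyond some $t_0$.

By hypothesis, $\Phi(t,t\theta)=0$ for all large integers $t$ with $t\theta\in U$. Every tail of these points $t\theta$ is dense in $U$. Since the series is bounded, $c'=c''=0$.

Group the terms whose $\varepsilon^\kappa$ is the same scale. We use Dickson's lemma, that every subset of $\mathbb N^D$ has finitely many minimal elements. Raising a coordinate of $\kappa$ strictly lowers the scale, so each group is an antichain and hence finite.

Suppose some group has a total coefficient that is not identically zero. By Dickson's lemma, there is a largest such scale $\sigma$, with coefficient $c(\phi)$. The indices of all smaller scales lie above finitely many minimal ones, so together they contribute $o(\sigma)$ uniformly on $U$. Thus $\Phi/\sigma\to c$ uniformly. Density then forces $c=0$, a contradiction. Hence $\Phi=0$ for all $t\ge t_0$ and $\phi\in U$.

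Choose an integer $t_1>t_0$ with $t_1\theta$ in the interior of $U$. Then $\sum_l\mu_l\log|A_l(t)|=0$ for all real $t$ near $t_1$. Differentiating gives

$$\sum_l\mu_l\frac{A_l'}{A_l}=0$$

on an interval, and so as an identity of meromorphic functions. Taking the residue at $z$ proves the claim. ∎

## 5 Offline Log-Linear Interpolation

We can now prove the main result.

**Theorem 2.** *Let $p_1,\dots,p_k$ be smoothed finite-state models of ranks $n_1,\dots,n_k$, and suppose $p_i$ is not deterministic. If $p_\lambda$ has finite rank $r$, then*

$$m_1\lambda_1+\dots+m_k\lambda_k=m_0$$

*for integers with $m_i\ne0$, $|m_j|<n_j$ for $1\le j\le k$, and $|m_0|<r$. Moreover, $m_j=0$ for every deterministic $p_j$.*

**Proof.** Apply Lemma 3(a) to $p_i$. Prepare the resulting pair for minimal automata of all the components and of $p_\lambda$. The residuals of a deterministic component are eventually periodic along $uv^t$, so we can choose $b$ and $N$ to make them constant. The residuals of $p_i$ remain pairwise distinct.

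Let $A_x$ be the extension of $t\mapsto P_i(uv^tx)$. Write $B$ for the case where $x$ is empty. By (E1),

$$A_x=\sum_wA_{xw},\qquad A_v(z)=B(z+1).\tag{2}$$

We claim that there are a string $x$, words $w,w'$ and a point $z\in\mathbb C$ with

$$\operatorname{ord}_zA_{xw}\ne\operatorname{ord}_zA_{xw'}.\tag{3}$$

Suppose not. A sum vanishes to at least the common order of its terms, so $\operatorname{ord}_zA_{xw}\le\operatorname{ord}_zA_x$. By induction,

$$\operatorname{ord}_zA_x\le\operatorname{ord}_zB\quad\text{for all }x\text{ and }z.\tag{4}$$

Taking $x=v$ gives $\operatorname{ord}_{z+1}B\le\operatorname{ord}_zB$. A zero of $B$ at $z$ would therefore imply zeros at $z-1,z-2,\dots$. But

$$B(z-t)=\sum_\alpha a_\alpha(z-t)\,\alpha^z\,\alpha^{-t}$$

has distinct bases $\alpha^{-1}$ and a nonzero coefficient, so it cannot vanish for all integers $t\ge0$. Hence $B$ has no zeros, and by (4) neither does any $A_x$.

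By (E3), $A_x(z)=A_x(0)e^{\gamma_xz}$. The coefficients $A_x(0)$ are positive, so nothing cancels in the sum in (2). Therefore $\gamma_{xw}=\gamma_x$ for all $x$ and $w$. Each ratio $A_x/B$ is then constant, so all the histories $uv^t$ have the same residual. This contradiction proves the claim.

Fix $x,w,w',z$ satisfying (3). The normalizing factor cancels from the odds of $w$ against $w'$:

$$\log\frac{P_\lambda(uv^txw)}{P_\lambda(uv^txw')}=\sum_j\lambda_j\log\frac{P_j(uv^txw)}{P_j(uv^txw')}.$$

Extend every numerator and denominator. Let $m_j$ be the order at $z$ of the $j$th numerator minus that of the $j$th denominator. Define $m_0$ in the same way from the left side.

Lemma 4 gives $m_0=\sum_jm_j\lambda_j$. The bounds follow from (E2), and $m_i\ne0$ by (3). For a deterministic $p_j$, the numerator and denominator are proportional, so $m_j=0$. ∎

The simplest use adds one new model to a collection of backoff models.

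**Corollary 1.** *Let $p_1$ be a smoothed nondeterministic model of rank $n$. Let the other components be smoothed backoff models, with any weights. If the interpolation has finite rank $r$, then $\lambda_1=a/b$ for integers with $1\le b<n$ and $|a|<r$.*

For example, at weight 0.37, no smoothed nondeterministic HMM with at most 100 states can be merged exactly with any backoff models. At an irrational weight, none of any size can. For a positive fraction $a/b$ in lowest terms, the corollary requires $b+1$ states in the component and $a+1$ in the result. Theorem 1 achieves $2b+1$ and $2a+1$.

### 5.1 Arbitrary Components

An interpolation can be finite-state even when its components are not. A change of basis removes the assumption on the components.

**Theorem 3.** *Let $p_1,\dots,p_k$ be any smoothed language models, and let $\Lambda\subseteq\mathbb R^k$ be the set of weights at which their interpolation collapses. If every $p_i$ is deterministic, then $\Lambda=\mathbb R^k$. Otherwise, $\Lambda$ is contained in a union of affine hyperplanes, only finitely many of which meet any bounded set.*

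**Proof.** The first case is Lemma 1(a). In the second case, we are done unless $\Lambda$ spans $\mathbb R^k$. So choose a basis $\lambda^{(1)},\dots,\lambda^{(k)}$ from $\Lambda$, and let $q_j=p_{\lambda^{(j)}}$. These models are finite-state.

Normalizing factors do not depend on the next word. Hence, if $\lambda=\sum_j\mu_j\lambda^{(j)}$, then $p_\lambda$ is the interpolation of the $q_j$ with weights $\mu$. In particular, each $p_i$ is such an interpolation. By Lemma 1(a), some $q_j$ is not deterministic.

Theorem 2 now shows that every $\lambda\in\Lambda$ satisfies $\langle m,\mu\rangle\in\mathbb Z$ for one of finitely many nonzero integer vectors $m$. Each $m$ defines a family of evenly spaced parallel hyperplanes. ∎

Outside $\Lambda$, automata of bounded size cannot even approach $p_\lambda$. Its Hankel matrix has a nonsingular $(r+1)\times(r+1)$ submatrix for every $r$. Any model that matches those finitely many entries closely enough has rank above $r$.

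### 5.2 Ignoring Normalization

Decoders often omit $Z(h)$. A sentence $x$ then receives the score

$$F(x)=\prod_jf_j(x)^{\lambda_j},$$

where $f_j(x)$ is its probability under component $j$. Normalizing once over all sentences, when the sum is finite, multiplies $F$ by a constant and does not change its rank. By Lemma 1(b), unambiguous components always collapse. The converse has the same form as before.

**Theorem 4.** *Let $f_1,\dots,f_k$ be positive finite-state functions of ranks $n_1,\dots,n_k$, and suppose $f_i$ is not unambiguous. If $F$ has finite rank $r$, then $\sum_jm_j\lambda_j=m_0$ for integers with $m_i\ge1$, $0\le m_j<n_j$ for $1\le j\le k$, and $0\le m_0<r$. Moreover, $m_j=0$ for every unambiguous $f_j$.*

**Proof.** Apply Lemma 3(b) to $f_i$. Prepare the pair for minimal automata of $F$, of every $f_j$, and of $f_j^{\sqrt2}$ for every unambiguous $f_j$. The last functions are finite-state by Lemma 1(b). Lemma 3(b) lets us choose $b$ so that $f_i(uv^tx)$ is not geometric after preparation.

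By (E3), the extension of this sequence has a zero $z$. Let $m_j$ and $m_0$ be the orders at $z$ of the extensions of $f_j(uv^tx)$ and $F(uv^tx)$. Lemma 4 gives the relation and (E2) gives the bounds.

If $f_j$ is unambiguous, Lemma 4 applied to $f_j$ and $f_j^{\sqrt2}$ shows that $\sqrt2\,m_j$ is an integer. So $m_j=0$. ∎

For one component, nothing in this statement can be improved.

**Corollary 2.** *The following are equivalent.*

1. *Some positive function $f$ of rank at most $n$ is not unambiguous, yet $f^\lambda$ has rank at most $r$.*
2. *$\lambda=a/b$ for integers with $0\le a<r$ and $1\le b<n$.*

**Proof.** Theorem 4 gives one direction. For the other, take $f(x)=(|x|+1)^bc^{|x|}$ with $0<c<1/|\Sigma|$. It has rank $b+1$, and $f^{a/b}$ has rank $a+1$. If $f$ were unambiguous, $f^{\sqrt2}$ would be finite-state. Repeating any word gives an extension with a zero of order $b$, so Lemma 4 would make $\sqrt2\,b$ an integer. ∎

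## 6 Normalizing Factors

Theorem 2 leaves two ways out. A user might fix the weight of an HMM at 1, where the integer relation is automatic. Or the combined model might be a grammar instead of an automaton. The factors $Z(h)$, which cancelled in §5, almost always obstruct both.

Call a model *finitely generated* if its probabilities $P(x)$ all lie in one finitely generated subring of $\mathbb R$. Finite-state models qualify. So do probabilistic context-free grammars, whose sentence and prefix probabilities are polynomials in finitely many precomputed constants (Jelinek and Lafferty, 1991; Stolcke, 1995).

We gather any components with fixed weights into one model $p_0$, which is uniform if there are none.

**Theorem 5.** *Let $p_0,\dots,p_k$ be any smoothed language models, and let*

$$q_\lambda(w\mid h)\propto p_0(w\mid h)\prod_{i=1}^kp_i(w\mid h)^{\lambda_i}.$$

*For Lebesgue-almost every $\lambda\in\mathbb R^k$, if $q_\lambda$ is finitely generated, then each of $p_1,\dots,p_k$ has finitely many next-word distributions. The same follows for $p_0$ if, after every history, distinct words have distinct vectors $(p_1(w\mid h),\dots,p_k(w\mid h))$.*

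**Proof.** Fix a word $w_0$. Let $\gamma(h,w)\in\mathbb R^k$ have coordinates $\log p_i(w\mid h)-\log p_i(w_0\mid h)$, and let $\Gamma$ be the additive group that these vectors generate. Let $K$ be the field generated by the values of $p_0$.

The group ring $\mathcal A=K[\Gamma]$ is countable. Map it to $\mathbb R$ by $X^\gamma\mapsto e^{\langle\lambda,\gamma\rangle}$. Each nonzero element gives a nonzero real-analytic function of $\lambda$, so the map is injective for almost every $\lambda$. Fix such a $\lambda$ and regard $\mathcal A$ as a subring of $\mathbb R$. Then

$$q_\lambda(w\mid h)=\frac{p_0(w\mid h)X^{\gamma(h,w)}}{Z_h},\qquad Z_h=\sum_wp_0(w\mid h)X^{\gamma(h,w)}.$$

Suppose the probabilities $Q_\lambda(x)$ lie in a finitely generated ring $\mathcal R$.

*The group $\Gamma$ is finitely generated.* Each $X^{\gamma(h,w)}$ is a $K$-multiple of $Q_\lambda(hw)/Q_\lambda(hw_0)$. So the fraction field of $\mathcal A$ lies in a finitely generated extension of $K$, and is itself finitely generated over $K$. It therefore equals the fraction field of $K[\Gamma_0]$ for a finitely generated subgroup $\Gamma_0$. Comparing supports in an equation $X^\gamma a=b$, with nonzero $a,b\in K[\Gamma_0]$, gives $\gamma\in\Gamma_0$. Thus $\mathcal A$ is a Laurent polynomial ring and has unique factorization.

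*Only finitely many primes divide the $Z_h$.* The probability $Q_\lambda(hw_0)$ is a unit of $\mathcal A$ divided by a product of normalizing factors that includes $Z_h$. So $Z_h$ is invertible in $\mathcal A[\mathcal R]$.

This ring is a domain finitely generated over $\mathcal A$. Hence there is a nonzero $D\in\mathcal A$ such that every homomorphism from $\mathcal A$ to an algebraically closed field extends to $\mathcal A[\mathcal R]$, unless it sends $D$ to zero (Atiyah and Macdonald, 1969, Proposition 5.23). If a prime $\pi$ divided $Z_h$ but not $D$, reduction modulo $\pi$ would extend and send an invertible element to zero. So every such prime divides $D$.

*Their multiplicities are bounded.* A prime $\pi$ has at least two terms. Substitute $X^\gamma\mapsto y^{\ell(\gamma)}$, where the homomorphism $\ell:\Gamma\to\mathbb Z$ is injective on the supports of $\pi$ and $Z_h$. The image of $\pi$ has a nonzero complex root. The image of $Z_h$ is nonzero and has at most $|\Sigma|$ terms. By the Vandermonde determinant, its nonzero roots have multiplicity below $|\Sigma|$. So $\pi$ divides $Z_h$ fewer than $|\Sigma|$ times.

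There are therefore finitely many $Z_h$ up to units, which have the form $cX^\gamma$. By positivity, the support of $Z_h$ is exactly $\{\gamma(h,w):w\in\Sigma\}$, and it contains 0. So there are finitely many $Z_h$ up to scalars in $K$.

In particular, there are finitely many maps $w\mapsto\gamma(h,w)$, and these determine $p_1(\cdot\mid h),\dots,p_k(\cdot\mid h)$. If the maps are injective, the coefficients of $Z_h$ are the individual probabilities $p_0(w\mid h)$. They sum to one, which fixes the scalar and proves the last claim. ∎

Lemma 1(c) turns each conclusion into determinism when the component is finite-state. For example, give a smoothed nondeterministic HMM any fixed nonzero weight, and interpolate it with a smoothed unigram model whose probabilities are distinct. For almost every unigram weight, the result is neither a weighted automaton nor a probabilistic context-free grammar.

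## 7 Conclusion

Among smoothed language models, exact offline log-linear interpolation into a weighted automaton extends to deterministic components and, outside a locally finite union of hyperplanes, no further. For finite-state components, exceptions require a small integer relation among the weights. Sentence-level normalization enlarges the admissible finite-state components from deterministic to unambiguous.

The integer relations are necessary conditions, and we have not classified the models that collapse when one holds. At word level, a factor of two separates Theorem 1 from Corollary 1, and we do not know whether a single nondeterministic finite-state component can collapse at a negative weight. Our results also give no rate at which the size of an approximate combined model must grow as its error shrinks.
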